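\documentclass[10pt,a4paper]{amsart}
\usepackage[vmargin=100pt,hmargin=70pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{algo}{Algorithm}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Card}{Card}
\DeclareMathOperator{\dist}{dist}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\setcounter{tocdepth}{1}

\title{A short proof of the deterministic rates for quantiles of Lipschitz functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

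\begin{abstract}
Let $X$ have a known law on $[0,1]^d$ and let $f$ be a Lipschitz function satisfying a level set condition. Gu and Rey showed that $N$ evaluations of $f$ suffice to enclose a quantile of $f(X)$ with error $\mathcal{O}(\rho^N)$, $\rho\in(0,1)$, if $d=1$, and $\mathcal{O}(N^{-1/(d-1)})$ if $d>1$. We give a shorter proof, for the same algorithm and with slightly smaller constants. It rests on one invariant: a cell on which $f$ might equal the true quantile is never left behind. This invariant also handles their algorithm for an unknown Lipschitz constant. Each of the two lower bounds showing optimality is proved in a few lines, for adaptive methods and a fixed class of functions.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Let $X$ be a random variable with values in $\Omega:=[0,1]^d$ and let $\alpha\in(0,1)$. For a bounded measurable $g:\Omega\to\mathbb{R}$, the quantile of order $\alpha$ of $g(X)$ is
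\[
Q(g):=\inf\{t\in\mathbb{R}:\PP(g(X)\le t)\ge\alpha\}.
\]
Distribution functions being right-continuous, we have
\begin{equation}\label{eq:Q}
Q(g)\le t\quad\Longleftrightarrow\quad \PP(g(X)\le t)\ge\alpha .
\end{equation}
The problem is to approximate $q:=Q(f)$, for a Lipschitz function $f$, from the law of $X$ and $N$ values of $f$. The main theorem of Gu and Rey \cite[Theorem 2.1]{GR} says that, under a level set condition, a triadic subdivision algorithm encloses $q$ in an interval whose length is exponentially small in $N$ if $d=1$ and of order $N^{-1/(d-1)}$ if $d>1$. They also obtain these rates without knowing the Lipschitz constant, and prove them optimal. We give simpler, self-contained proofs of all three statements.

Quantiles are more often estimated by simulation, with the help of importance sampling \cite{EL} or splitting \cite{GHM}, and the guarantees are then probabilistic. The deterministic approach of \cite{GR} descends from the work of Cohen, DeVore, Petrova and Wojtaszczyk \cite{CDPW} on minimization. It is closest to that of Bernard, Cohen, Guyader and Malrieu \cite{BCGM}, who compute $\PP(f(X)>T)$ by refining the cells on which the sign of $f-T$ is uncertain. For quantiles, the additional difficulty is that the threshold is itself the unknown. A discrete analogue, selection among numbers known only up to intervals, is studied in \cite{FMPOW,KT}, and the idea that only the intervals near the answer matter is familiar there.

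The only earlier proof that we know is that of \cite{GR}. It introduces the quantile of the discretization of $f$ on the full grid of each level. It then shows, by comparing consecutive levels and using two formulas for each discrete quantile, that pruning does not change this number. For an unknown Lipschitz constant, a further case analysis compares the cells kept by the different candidate constants.

We compare each cell directly with the fixed number $q$. Call a cell \emph{critical} if it is uncertain in the sense of \cite{BCGM} for the threshold $T=q$. On any partition into cells, the error on the quantile is controlled by the size of the critical cells alone (Lemma \ref{lem:key}). In turn, an accurate estimate forces the algorithm to split every critical cell. These two facts form an induction, in which no full grid and no identity between discrete quantiles appears. Since the partition in the lemma is arbitrary, cells split on behalf of wrong candidate constants do not disturb the induction. The passage from depth to budget is the volume count of \cite{BCGM,GR}, for which we claim no novelty.

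For optimality when $d>1$, we observe that the median of $x_1+h(x_2,\dots,x_d)$ under the uniform law is exactly $\frac12+\int h$ if $0\le h\le\frac12$. The classical lower bound argument for integration in dimension $d-1$ then applies, and replaces the coarea and conditioning computations of \cite{GR}. Lower bounds for medians have been derived from lower bounds for means in other query models, see \cite{Go}. When $d=1$, we use a one-sided version of the construction in \cite{GR}.

Section \ref{sec:known} contains the main theorem and its whole proof. Section \ref{sec:unknown} treats an unknown Lipschitz constant, and Section \ref{sec:opt} the lower bounds.

\section{Computation of the quantile with known Lipschitz constant}\label{sec:known}

The assumptions are those of \cite{GR}. Nothing is required of the law of $X$.
\begin{enumerate}
\item\label{hyp:lip} There is $L>0$ with $|f(x)-f(y)|\le L|x-y|$ for all $x,y\in\Omega$, the norm being Euclidean.
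\item\label{hyp:level} There is $M>0$ such that $\{x\in\Omega:|f(x)-q|\le\delta\}$ has Lebesgue measure at most $M\delta$ for all $\delta>0$.
\end{enumerate}

\subsection{Preliminaries}
A \emph{cell of level $l$} is a product of $d$ intervals $[i3^{-l},(i+1)3^{-l})$, $0\le i<3^l$, where the right endpoint is included when it equals $1$. A cell $D$ has a center $c_D$. It splits into $3^d$ cells of the next level, its \emph{children}, one of which has the same center. A split therefore costs $3^d-1$ new calls to $f$. Put
\[
\delta_l:=\tfrac12\sqrt d\;3^{-l},\qquad \eps_l:=L\delta_l .
\]
By (\ref{hyp:lip}),
\begin{equation}\label{eq:osc}
|f-f(c_D)|\le\eps_l\quad\text{on every cell $D$ of level $l$.}
\end{equation}
A cell $D$ of level $l$ is \emph{critical} if $|f(c_D)-q|\le\eps_l$. This notion is used only in the analysis. For a finite partition $\cP$ of $\Omega$ into cells, let $f_{\cP}$ be the function equal to $f(c_D)$ on each $D\in\cP$.

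\begin{lem}\label{lem:key}
Assume (\ref{hyp:lip}). Let $\cP$ be a partition of $\Omega$ into cells of level at most $k$, whose critical cells all have level $k$. Then $|Q(f_\cP)-q|\le\eps_k$, and $Q(f_\cP)=f(c_D)$ for some critical $D\in\cP$.
\end{lem}

\begin{proof}
By hypothesis, a cell $D\in\cP$ with $|f(c_D)-q|>\eps_k$ is not critical. So \eqref{eq:osc} gives $\sup_Df<q$ if $f(c_D)<q-\eps_k$, and $\inf_Df>q$ if $f(c_D)>q+\eps_k$. As $\cP$ is finite, there is $t<q$ such that
\[
\{f_\cP<q-\eps_k\}\subset\{f\le t\}\qquad\text{and}\qquad\{f\le q\}\subset\{f_\cP\le q+\eps_k\}.
\]
By \eqref{eq:Q}, we get $\PP(f_\cP(X)<q-\eps_k)<\alpha\le\PP(f_\cP(X)\le q+\eps_k)$, and hence $|Q(f_\cP)-q|\le\eps_k$. Finally, $Q(f_\cP)$ is one of the finitely many values $f(c_D)$, and the corresponding cell is critical because $\eps_k\le\eps_l$ for $l\le k$.
\end{proof}

\subsection{Algorithm and main result}
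Here is Algorithm 2.1 of \cite{GR}, written with partitions. The family $\cA_k$ consists of the level $k$ cells of $\cP_k$. In the notation of \cite{GR}, it is indexed by $\Pi^k$, and the values of $f_{\cP_k}$ are the numbers $f^k_\beta$.

\begin{algo}\label{algo:known}
Given a budget $N\ge1$, set $\cP_0=\cA_0=\{\Omega\}$. For $k=0,1,\dots$:
\begin{itemize}
\item[(a)] Evaluate $f$ at the new centers of $\cA_k$, and set
\[
q_k:=\min\{f(c_D):D\in\cA_k,\ \PP(f_{\cP_k}(X)\le f(c_D))\ge\alpha\}.
\]
\item[(b)] Select $\cS_k:=\{D\in\cA_k:|f(c_D)-q_k|\le2\eps_k\}$.
\item[(c)] If $(3^d-1)\sum_{l\le k}\Card\cS_l\ge N$, return $q^N:=q_k$, $\underline q^N:=q_k-\eps_k$ and $\overline q^N:=q_k+\eps_k$.
\item[(d)] Otherwise let $\cA_{k+1}$ be the set of children of the cells of $\cS_k$, and $\cP_{k+1}:=(\cP_k\setminus\cS_k)\cup\cA_{k+1}$.
\end{itemize}
\end{algo}

Our bounds are expressed through the decreasing function
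\[
E(n):=\begin{cases}
\frac32L\,3^{-\frac{n}{4ML}} & \text{if } d=1,\ n\in\mathbb{R},\\[4pt]
\frac32L\sqrt d\,\big(8ML\sqrt d/n\big)^{\frac1{d-1}} & \text{if } d>1,\ n>0.
\end{cases}
\]

\begin{theorem}\label{th:known}
Assume (\ref{hyp:lip}) and (\ref{hyp:level}). For every $N\ge1$, Algorithm \ref{algo:known} is well defined, stops after at most $N$ calls to $f$, and satisfies
\[
q\in[\underline q^N,\overline q^N],\qquad |q-q^N|\le\tfrac12(\overline q^N-\underline q^N)\le E(N).
\]
\end{theorem}

This contains \cite[Theorem 2.1]{GR}. The bound stated there is $E(N-1)$ if $d=1$, and $E(N-1)$ with $8$ replaced by $3^d$ if $d>1$.

\begin{remark}\label{rem:sup}
In \cite{GR}, the minimum in (a) is also identified with the largest $f(c_D)$, $D\in\cA_k$, such that $\PP(f_{\cP_k}(X)\ge f(c_D))\ge1-\alpha$. The two numbers can differ, and the minimum is the one to use. Indeed, take $d=1$, $f(x)=x$, $L=1$, $\alpha=\frac12$ and $X$ uniform on $\{0,1\}$, so that $q=0$. At level $1$ the minimum is $\frac16$, whereas the other formula gives $\frac56$ and an interval $[\frac23,1]$ that misses $q$. We use the minimum in both algorithms.
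\end{remark}

\subsection{Proof of convergence of the algorithm}
We first record the volume count. The main theorem uses $\theta=1$, and Section \ref{sec:unknown} uses $\theta=2$.

\begin{lem}\label{lem:count}
Assume (\ref{hyp:level}) and let $\theta,n>0$. For $0\le l\le k$, let $\cS_l$ be a family of level $l$ cells on which $|f-q|\le4\theta\eps_l$. If $(3^d-1)\sum_{l\le k}\Card\cS_l\ge n$, then $\eps_k\le E(n/\theta)$.
\end{lem}

\begin{proof}
Comparing volumes gives $3^{-ld}\Card\cS_l\le4\theta M\eps_l=2\theta ML\sqrt d\,3^{-l}$. Since $3^d-1\le4(3^{d-1}-1)$ for $d>1$,
\[
\frac n\theta\le2(3^d-1)ML\sqrt d\,\sum_{l=0}^k3^{l(d-1)}\le
\begin{cases}4ML(k+1)&\text{if }d=1,\\ 8ML\sqrt d\;3^{(k+1)(d-1)}&\text{if }d>1.\end{cases}
\]
The value of $E$ at the right-hand side is $\frac32L\sqrt d\,3^{-(k+1)}=\eps_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:known}]
We show by induction that, at each step $k$ reached by the algorithm,
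\begin{equation}\label{eq:inv}
\text{every critical cell of $\cP_k$ belongs to $\cA_k$.}
\end{equation}
This is clear for $k=0$. If it holds at step $k$, Lemma \ref{lem:key} shows that $Q(f_{\cP_k})=f(c_D)$ for some $D\in\cA_k$. By \eqref{eq:Q}, this value is the minimum in (a), so
\begin{equation}\label{eq:err}
q_k=Q(f_{\cP_k})\qquad\text{and}\qquad|q_k-q|\le\eps_k .
\end{equation}
Every critical $D\in\cP_k$ then satisfies $|f(c_D)-q_k|\le2\eps_k$ and lies in $\cS_k$. Thus $\cP_k\setminus\cS_k$ has no critical cell, which is \eqref{eq:inv} at step $k+1$.

Each $\cS_k$ contains the cell giving $q_k$, so the test (c) eventually succeeds, say at step $K$. It failed at the earlier steps, so the number of calls is $1+(3^d-1)\sum_{l<K}\Card\cS_l\le N$. The enclosure of $q$ is \eqref{eq:err} at step $K$. Lastly, on a cell $D\in\cS_l$,
\begin{equation}\label{eq:band}
|f-q|\le|f-f(c_D)|+|f(c_D)-q_l|+|q_l-q|\le\eps_l+2\eps_l+\eps_l,
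\end{equation}
and Lemma \ref{lem:count} gives $\eps_K\le E(N)$.
\end{proof}

\section{Computation of the quantile with unknown Lipschitz constant}\label{sec:unknown}

\subsection{Preliminaries}
When $L$ is not available, Gu and Rey try the constants $3^j$ simultaneously, with budgets
\[
N_j:=\Big\lfloor\frac{6N}{\pi^2(j+1)^2}\Big\rfloor,\qquad j\in J:=\{j\ge1:N_j\ge1\},
\]
whose sum is at most $N$. The candidates $j\in J$ share one partition and one estimate, but each has its own family of cells. A candidate is \emph{running} until it cannot pay for the splits it asks for, and is \emph{retired} from then on. The numbers $\eps_l$ and the critical cells still refer to the true constant $L$.

\subsection{Algorithm and main result}

\begin{algo}\label{algo:unknown}
If $J=\emptyset$, return $q^{\diamond,N}:=f(c_\Omega)$. Otherwise set $\cP_0=\cA_0(j)=\{\Omega\}$, with every $j\in J$ running. For $k=0,1,\dots$:
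\begin{itemize}
\item[(a)] Evaluate $f$ at the new centers. Set $V_k:=\{f(c_D):D\in\cA_k(j),\ j\in J\}$ and
\[
q_k:=\min\{v\in V_k:\PP(f_{\cP_k}(X)\le v)\ge\alpha\}.
\]
\item[(b)] For each running $j$, select $\cS_k(j):=\{D\in\cA_k(j):|f(c_D)-q_k|\le2\cdot3^j\delta_k\}$, and retire $j$ if $(3^d-1)\sum_{l\le k}\Card\cS_l(j)\ge N_j$.
\item[(c)] Let $\cS_k$ be the union of the $\cS_k(j)$ over the $j$ still running. If $\cS_k=\emptyset$, return $q^{\diamond,N}:=q_k$.
\item[(d)] Otherwise obtain $\cP_{k+1}$ from $\cP_k$ by splitting the cells of $\cS_k$. Let $\cA_{k+1}(j)$ be the set of children of the cells of $\cS_k(j)$ if $j$ is running, and $\cA_k(j)$ if $j$ is retired.
\end{itemize}
\end{algo}

This is Algorithm 3.1 of \cite{GR}. There a retired candidate replaces its cells by their central children, which gives the same centers and values. Their loop ends when all candidates have retired, and whenever it does, it ends at the same step as ours. Rule (c) also covers the case of a running candidate left without cells, which would never retire.

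\begin{theorem}\label{th:unknown}
Assume (\ref{hyp:lip}) and (\ref{hyp:level}) with $L\ge1$, and put $\kappa:=\frac{\pi^2}6(\log_3L+2)^2$. Algorithm \ref{algo:unknown} is well defined and stops after at most $N$ calls to $f$. Moreover,
\[
|q-q^{\diamond,N}|\le2E\Big(\frac{N-\kappa}{2\kappa}\Big)=
\begin{cases}
3L\,3^{\frac1{8ML}}\,3^{-\frac N{8\kappa ML}}&\text{if }d=1,\ N\ge1,\\[4pt]
3L\sqrt d\,\Big(\dfrac{16\kappa ML\sqrt d}{N-\kappa}\Big)^{\frac1{d-1}}&\text{if }d>1,\ N>\kappa.
\end{cases}
\]
\end{theorem}

This contains \cite[Theorem 3.1]{GR}, whose bounds are the larger quantities
\[
18L\,3^{\frac1{2ML}}\,3^{-\frac N{12\kappa ML}}\quad(d=1),\qquad
18L\sqrt d\,\Big(\frac{3^{d+1}\kappa ML\sqrt d}{N-2\kappa}\Big)^{\frac1{d-1}}\quad(d>1,\ N>2\kappa).
\]

\subsection{Proof of convergence of the algorithm}
The induction of Section \ref{sec:known} works as long as a valid candidate is running. The next lemma shows that the estimate moves little afterwards. The centers of a level $k$ cell $D$ and of a child $D'$ are at distance at most $\sqrt d\,3^{-k-1}=\delta_k-\delta_{k+1}$, so
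\begin{equation}\label{eq:child}
|f(c_D)-f(c_{D'})|\le\eta_k:=\eps_k-\eps_{k+1}.
\end{equation}

\begin{lem}\label{lem:drift}
Assume (\ref{hyp:lip}). The numbers $q_k$ are well defined, and for any steps $\ell\le K$ reached by Algorithm \ref{algo:unknown},
\[
Q(f_{\cP_\ell})-\eps_\ell\le q_K\le q_\ell+\eps_\ell .
\]
\end{lem}

\begin{proof}
We have $q_0=f(c_\Omega)$. Suppose that $q_k$ is defined and step $k+1$ is reached. Then $q_k\in V_{k+1}$, because a cell giving $q_k$ is either kept by a retired candidate, or is split and passes its center to a child. Let $v\ge q_k$ be the largest element of $V_{k+1}$ not exceeding $q_k+\eta_k$. Wherever $f_{\cP_{k+1}}$ differs from $f_{\cP_k}$, it does so by at most $\eta_k$ and takes a value in $V_{k+1}$. Hence $\{f_{\cP_k}\le q_k\}\subset\{f_{\cP_{k+1}}\le v\}$. So $q_{k+1}$ is defined and $q_{k+1}\le v\le q_k+\eta_k$. Summing over $\ell\le k<K$ gives the upper bound.

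Summing \eqref{eq:child} gives $f_{\cP_\ell}\le f_{\cP_K}+\eps_\ell$, whence $Q(f_{\cP_\ell})\le Q(f_{\cP_K})+\eps_\ell\le q_K+\eps_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:unknown}]
The splits carried out for candidate $j$ cost at most $N_j-1$ calls, so at most $N$ calls are made in all. Every step but the last splits a cell, so the algorithm stops, say at step $K$. Both $q$ and $q^{\diamond,N}$ lie in $[\min f,\max f]$. This settles the case $d=1$, $N\le\kappa$, where the claimed bound is at least $3L$.

Let now $N>\kappa$ and $j:=\lfloor\log_3L\rfloor+1$. Then $L\le3^j\le3L$ and $N_j>N/\kappa-1>0$, so $j\in J$. We claim that, if $j$ is running at the start of step $k$, every critical cell of $\cP_k$ belongs to $\cA_k(j)$. This is clear for $k=0$. If it holds at step $k$, Lemma \ref{lem:key} gives \eqref{eq:err} as before. The critical cells of $\cP_k$, of which there is at least one, therefore lie in $\cS_k(j)$. Unless $j$ retires, they are all split and the algorithm continues. A critical cell of $\cP_{k+1}$ is then a new child, and its parent is critical by \eqref{eq:child}. So it belongs to $\cA_{k+1}(j)$, which proves the claim.

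In particular $j$ retires at some step $\ell\le K$, and \eqref{eq:err} holds up to step $\ell$ included. By Lemma \ref{lem:drift},
\[
|q_K-q|\le|q_K-q_\ell|+|q_\ell-q|\le2\eps_\ell .
\]
As in \eqref{eq:band}, we have $|f-q|\le\eps_l+6\eps_l+\eps_l$ on the cells of $\cS_l(j)$ for $l\le\ell$. Lemma \ref{lem:count} with $\theta=2$ and $n=N_j$ gives $\eps_\ell\le E(N_j/2)\le E\big(\frac{N-\kappa}{2\kappa}\big)$.
\end{proof}

\section{Optimality}\label{sec:opt}

In this section $X$ is uniform on $\Omega$ and $\alpha=\frac12$. A \emph{method with budget $N$} evaluates $f$ at $N$ points, each determined by the values already seen, and returns a number $\hat q(f)$ determined by the $N$ values.

We use the standard adversary argument. Run the method on $f_0(x):=x_1$, which has $Q(f_0)=\frac12$ and satisfies (\ref{hyp:lip}) and (\ref{hyp:level}) with $L=1$, $M=2$. Let $x^1,\dots,x^N$ be the points used. If $f_1=f_0$ at these points, the run on $f_1$ is identical, and therefore
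\begin{equation}\label{eq:two}
\max_{f\in\{f_0,f_1\}}|\hat q(f)-Q(f)|\ge\tfrac12\big(Q(f_1)-\tfrac12\big).
\end{equation}
The two results below contain \cite[Propositions 4.1 and 4.2]{GR}, which are stated for points fixed in advance. (The exponent in the first of these is printed without the minus sign that appears in its proof.)

\subsection{Case $d>1$}

\begin{prop}
Let $d>1$. For every method with budget $N\ge1$, there is $f$ satisfying (\ref{hyp:lip}) and (\ref{hyp:level}) with $L=\frac32$ and $M=2$ such that $|\hat q(f)-Q(f)|\ge\frac1{16}N^{-\frac1{d-1}}$.
\end{prop}

\begin{proof}
Write $x=(x_1,y)$ and $x^i=(x^i_1,y^i)$ with $y,y^i\in[0,1]^{d-1}$, and set
\[
h(y):=\tfrac12\min_{i}|y-y^i|_\infty\in[0,\tfrac12],\qquad f_1(x):=x_1+h(y).
\]
The distance to the nodes is the usual fooling function for integration, see \cite{No}. The function $f_1$ is $\frac32$-Lipschitz and agrees with $f_0$ at each $x^i$. Integrating first in $x_1$ gives (\ref{hyp:level}) with $M=2$, and also $\PP(f_1(X)\le t)=t-\int h$ for $t\in[\frac12,1]$. Since $0<\int h\le\frac12$, it follows that $Q(f_1)=\frac12+\int h$. The set $\{h\le s\}$ is covered by $N$ cubes of side $4s$. With $s_0:=\frac14N^{-1/(d-1)}$, we obtain
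\[
\int h\ge\int_0^{s_0}\big(1-N(4s)^{d-1}\big)\,\mathrm{d}s=\Big(1-\frac1d\Big)s_0\ge\frac18N^{-\frac1{d-1}},
\]
and \eqref{eq:two} concludes.
\end{proof}

\subsection{Case $d=1$}

\begin{prop}
Let $d=1$ and $\rho\in(0,1)$. For every method with budget $N\ge1$, there is $f$ satisfying (\ref{hyp:lip}) and (\ref{hyp:level}) with $L=1+\frac3{1-\rho}$ and $M=4$ such that $|\hat q(f)-Q(f)|\ge\frac{1-\rho}{12}\rho^N$.
\end{prop}

\begin{proof}
The $N+1$ intervals $(\frac12-b,\frac12-\rho b)$, with $b=\frac12\rho^i$ and $0\le i\le N$, are disjoint. One of them, say $I$, contains no evaluation point. Write its length as $3a=(1-\rho)b$ and set
\[
f_1(x):=x+\frac3{1-\rho}\dist(x,\mathbb{R}\setminus I).
\]
This function is $L$-Lipschitz and equals $f_0$ outside $I$. On each half of $I$ it is affine with slope at least $2$ in absolute value, so (\ref{hyp:level}) holds with $M=2+1+1$. On the middle third $I'$ of $I$,
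\[
f_1\ge\Big(\frac12-b+a\Big)+\frac{3a}{1-\rho}=\frac12+a .
\]
For $\frac12\le t<\frac12+a$, the set $\{f_1\le t\}$ is thus contained in $[0,t]\setminus I'$, which has measure $t-a<\frac12$. Hence $Q(f_1)-\frac12\ge a\ge\frac{1-\rho}6\rho^N$, and \eqref{eq:two} concludes.
\end{proof}

\begin{thebibliography}{9}

\bibitem{BCGM}
L.~Bernard, A.~Cohen, A.~Guyader, and F.~Malrieu.
\newblock Recursive estimation of a failure probability for a Lipschitz function.
\newblock {\em SMAI J. Comput. Math.}, 8:75--97, 2022.

\bibitem{CDPW}
A.~Cohen, R.~DeVore, G.~Petrova, and P.~Wojtaszczyk.
\newblock Finding the minimum of a function.
\newblock {\em Methods Appl. Anal.}, 20(4):365--382, 2014.

\bibitem{EL}
D.~Egloff and M.~Leippold.
\newblock Quantile estimation with adaptive importance sampling.
\newblock {\em Ann. Statist.}, 38:1244--1278, 2010.

\bibitem{FMPOW}
T.~Feder, R.~Motwani, R.~Panigrahy, C.~Olston, and J.~Widom.
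\newblock Computing the median with uncertainty.
\newblock {\em SIAM J. Comput.}, 32(2):538--547, 2003.

\bibitem{Go}
M.~Go\'cwin.
\newblock On the quantum complexity of approximating median of continuous distribution.
\newblock arXiv:1811.10017, 2018.

\bibitem{GR}
Y.~Gu and C.~Rey.
\newblock Deterministic computation of quantiles in a Lipschitz framework.
\newblock arXiv:2405.10638, 2024.

\bibitem{GHM}
A.~Guyader, N.~Hengartner, and E.~Matzner-L{\o}ber.
\newblock Simulation and estimation of extreme quantiles and extreme probabilities.
\newblock {\em Appl. Math. Optim.}, 64(2):171--196, 2011.

\bibitem{KT}
S.~Khanna and W.-C.~Tan.
\newblock On computing functions with uncertainty.
\newblock In {\em Proceedings of the ACM Symposium on Principles of Database Systems}, 2001.

\bibitem{No}
E.~Novak.
\newblock Some results on the complexity of numerical integration.
\newblock arXiv:1409.6714, 2014.

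\end{thebibliography}

\end{document}
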